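\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\enc}{\operatorname{enc}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title{Must Data Contamination Slow Generative Models Down?\\ Baseline Rates for Memoryless Recursive Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models are retrained on a growing corpus that includes their own earlier outputs. If a model converges at rate $n^{-p}$ on clean data and a fraction $\alpha$ of each new batch is real, Wang, Niu and Li bound its error after $t$ iterations by $t^{-\min\{p,\alpha\}}$, up to a logarithm. We remove $\alpha$ from the exponent without changing their protocol. There is a single learner that sees only the unordered corpus, with no provenance labels, time stamps, stored models or knowledge of $\alpha$, and that converges almost surely at rate $t^{-p}$, up to an iterated logarithm, for every $\alpha\in(0,1)$. For finite alphabets and smooth densities the learner is explicit and marks no samples. We also show that the exponent $\alpha$ cannot be improved by learners that always stay close to the empirical distribution.
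\end{abstract}

\section{Introduction}

Text and images produced by generative models are posted on the same web from which training data are collected. Each model therefore learns partly from its predecessors, and inherits some of their errors \citep{shumailov}.

\citet{wnl} formalized this process as contaminated recursive training (CRT). Each iteration adds real and synthetic samples to a corpus, and the learner is retrained on the whole corpus. Their main theorem bounds the error by $t^{-p}$ if $\alpha>p$, by $t^{-\alpha}\log t$ if $\alpha=p$, and by $t^{-\alpha}$ if $\alpha<p$. The last case is severe. With one percent real data, halving the bound takes $2^{100}$ times as many iterations.

The slowdown has a simple explanation. The corpus resembles a mixture of the truth and all earlier generators, and a learner that fits this mixture reproduces its own past errors. Known remedies reweight samples by age or correct for stored generators. They require information that a scraped corpus need not carry, and that CRT does not provide. This leaves a basic question: \emph{is the slowdown unavoidable for a learner that sees nothing but the accumulated data?}

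This paper shows that it is not. For any convex class with baseline rate $p$, and under a mild boundedness condition on the metric, we construct a learner whose CRT sequence converges at rate $t^{-p}$ up to an iterated logarithm, simultaneously for all $\alpha\in(0,1)$. The reason is that a generator influences its own future training set. We use this influence in two ways. The first, which we call a \emph{ratchet}, perturbs empirical averages so as to amplify the weak pull of the real data. It works even on a two-letter alphabet, where the corpus is just a pair of counts. The second, available on infinite sample spaces, stores a record in the corpus itself.

Section~2 reviews earlier work. Section~3 states the general theorem, Section~4 describes the ratchet, and Section~5 shows why the learner has to be modified. All proofs are in the Appendix.

\section{Previous Work}

Earlier results can be grouped by whether fresh real data arrive and, if so, by what the learner knows about the corpus.

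Without fresh real data, training only on the latest synthetic sample leads to collapse \citep{shumailov}. Accumulating the data keeps the error bounded in linear regression \citep{gerstgrasser}.

With fresh real data and a learner that fits the pooled corpus, the exponent $\alpha$ appears repeatedly. Besides \citet{wnl}, \citet{turgeman} show that the pooled Gaussian mean has root mean squared error of exact order $t^{-\min\{1/2,\alpha\}}$, with an extra factor $\sqrt{\log t}$ at $\alpha=1/2$. \citet{hardt} obtains the exponent $\alpha$ for cross-entropy training at the population level. \citet{bakshi} give conditions on sample sizes and mixing weights under which contaminated training improves.

Better guarantees are known when the learner has the history of the process. \citet{kga} estimate discrete distributions from separate batches, using known mixing fractions and retained estimates. In most regimes they find an effective sample size $\sum_i n_i\alpha_i^2$, where batch $i$ has size $n_i$ and real fraction $\alpha_i$. For fixed $\alpha$ this is the clean rate. \citet{kgb} add watermarks and masking. \citet{amin} improve mean estimation by weighting generations unequally. \citet{wangzhang} characterize when self-consuming classification has the clean PAC rate, using a classifier that is stored and frozen within stages.

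Among these works, those that remove the slowdown also give the learner more than the pooled corpus. We remove it with the pooled corpus alone. Several ingredients have precedents. Transport by a periodic force that is switched in time is the principle of Brownian ratchets \citep{reimann}, and feedback through a shrinking grid is familiar from quantized control \citep{brockett}. Letting a memoryless agent write to its environment is studied by \citet{peshkin}. We also use the metric-space median trick \citep[see][]{hsu} and the device of freezing a model within a stage. To our knowledge, the ratchet below and the resulting rates for memoryless learners are new.

\section{Memoryless Recursive Training under Data Contamination}

We first define the learner and the training scheme. The sample space $\cX$ is a standard Borel space, and a \emph{corpus} is a finite multiset of points of $\cX$.

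\begin{definition}[Memoryless learner]
A memoryless learner is a measurable map $\Phi$ from corpora to distributions on $\cX$. It may depend on a seed, which is drawn once, independently of the data, and is never updated.
\end{definition}

\begin{definition}[CRT, \citealp{wnl}]
Fix a target $\PP_0$ and integers $m_1,m_2\ge1$. The corpus $\cD_0$ consists of $m_1$ independent samples from $\PP_0$. For $t\ge0$:
\begin{enumerate}
\item \textbf{Training.} The generator is $\hP_t=\Phi(\cD_t)$.
\item \textbf{Accumulation.} Batch $t+1$ consists of $m_1$ fresh samples from $\PP_0$ and $m_2$ samples from $\hP_t$, independent given the past. Adding it to $\cD_t$ gives $\cD_{t+1}$.
\end{enumerate}
We write $m=m_1+m_2$, $\alpha=m_1/m$ and $N_t=|\cD_t|=m_1+mt$.
\end{definition}

\noindent\textbf{Comparison to settings with side information.} The map $\Phi$ is not told which points are real, when they arrived, or what it returned earlier. It does not receive $t$, $m_1$ or $m_2$.

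Let $d$ be a metric on a convex set of distributions that contains a convex class $\cQ$. Estimators, and the distances involving their outputs, are assumed measurable.

\begin{assumption}[Baseline rate]\label{a1}
There are $M<\infty$, $p\in(0,1/2]$ and a possibly randomized estimator $A$ with values in $\cQ$ such that, for every $Q\in\cQ$ and $n\ge1$,
\[
\Pr\{d(A(X_1,\dots,X_n),Q)\le Mn^{-p}\}\ge3/4\qquad\text{when }X_1,\dots,X_n\text{ are i.i.d.\ from }Q.
\]
\end{assumption}

\begin{assumption}[Convex metric]\label{a2}
For every $P$, the function $Q\mapsto d(P,Q)$ is convex.
\end{assumption}

\begin{assumption}[Bounded point masses]\label{a3}
There is a Borel set $Z\subseteq\cX$, of the same cardinality as $\cX$, such that $\{\delta_z:z\in Z\}$ is a bounded subset of the domain of $d$.
\end{assumption}

The first two assumptions are those of \citet{wnl}, with the rate required only on i.i.d.\ data and only with constant probability. If $\cQ$ is separable, an estimator with values outside $\cQ$ can be moved to an almost nearest point of a countable dense subset, at the cost of tripling $M$. A two-point argument along a segment of $\cQ$ rules out $p>1/2$ unless $\cQ$ is a singleton. Assumption~\ref{a3} is an addition. It holds for total variation, the Kolmogorov--Smirnov distance and MMD with a bounded kernel. Taking $Z$ to be a cube, it also holds for $W_1$ and the energy distance on Euclidean space.

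\begin{theorem}[Baseline rate under CRT]\label{main}
Suppose Assumptions~\ref{a1}--\ref{a3} hold, and let $\omega(t)\to\infty$ arbitrarily slowly. There is a memoryless learner such that, for every $\PP_0\in\cQ$ and all $m_1,m_2\ge1$,
\[
d(\hP_t,\PP_0)=O\!\left(\omega(t)\Big(\frac{\log\log t}{t}\Big)^{p}\right)\qquad\text{almost surely.}
\]
For each $a\in(0,1/2]$ there is also a memoryless learner that achieves this without the factor $\omega(t)$ whenever $a\le\alpha\le1-a$. If $\cX$ is finite, neither learner needs a seed.
\end{theorem}

The theorem shows that the data-limited regime is not forced by the protocol. For $\alpha<p$ it improves the exponent from $\alpha$ to $p$. For $\alpha=p$ it replaces $\log t$ by a power of $\log\log t$. For $\alpha>p$ the earlier bound in probability has no iterated logarithm, while ours holds almost surely. When $p=1/2$, the second statement matches the law of the iterated logarithm for empirical frequencies on clean data.

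On an infinite sample space, the proof occasionally mixes into the generator a point mass, of weight about $t^{-1/2}$, whose location encodes the corpus. This handles an arbitrary baseline estimator, but it is not a practical method. On a finite alphabet there is no room for such a record, and the proof uses the mechanism of the next section.

\section{Recursive Training without Marked Samples}

Let $x_t$ be the average of a bounded function $\psi$ over $\cD_t$, and let $\theta=\int\psi\,d\PP_0$. If the generator satisfies $\int\psi\,d\hP_t=x_t+u_t$, then
\begin{equation}\label{rec}
x_{t+1}=x_t+\gamma_t\mu_t+\zeta_{t+1},\qquad
\mu_t=\alpha(\theta-x_t)+(1-\alpha)u_t,\qquad \gamma_t=\frac m{N_{t+1}}.
\end{equation}
Here $N_{t+1}\zeta_{t+1}$ is the sum of $\psi$ over batch $t+1$ minus its conditional mean. With $u_t=0$, an early error decays like $t^{-\alpha}$. We want $u_t$ to push toward $\theta$, although the learner does not know on which side of $\theta$ it is.

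\begin{definition}[Ratchet]
A corpus of size $N$ is in \emph{epoch} $j\ge0$ and \emph{phase} $i\in\{1,\dots,5\}$ if $2^{i-1}32^j\le N<2^i32^j$. Given parameters $\eta>0$, $L\ge10^4$ and $U\ge L^3\eta$ for the epoch, put
\[
h=L\eta,\qquad K=L^2\eta,\qquad V=L^3\eta.
\]
Let $c(x)$ be the point of the grid $h\mathbb Z$ nearest to $x$, with ties broken in a fixed way. Put $\sigma(x)=\operatorname{sign}(x-c(x))\in\{-1,0,1\}$. We say that $x$ is in a \emph{lane} if $|x-c(x)|\le3\eta$, and in a \emph{gap} otherwise. The correction $u(x)$ is given by the following table.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Phase & 1 (lock) & 2 (fast up) & 3 (fast down) & 4 (slow up) & 5 (slow down)\\
\midrule
Lane & $-K\sigma(x)$ & $-K\sigma(x)$ & $-K\sigma(x)$ & $0$ & $0$\\
Gap & $-K\sigma(x)$ & $+U$ & $-U$ & $+V$ & $-V$\\
\bottomrule
\end{tabular}
\end{center}
\end{definition}

In an upward phase, an average below the truth is carried across the gaps. The real data need only pull it across the lanes, which make up a fraction $6/L$ of the line. An average above the truth is stopped by the next lane. The fast phases remove large errors in this way. Once the error is small, the lock keeps the average inside a lane during those phases, so the large correction $U$ is never used again. The slow phases then track the truth as the grid shrinks.

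The ratchet can be applied to many coordinates at once. On the torus $[0,1)^D$, take an orthonormal basis consisting of the constant $1$ and periodized compactly supported wavelets $\psi_{lk}$, $l\ge0$ \citep[Chapter~4]{gine}. We use three standard properties: level $l$ has $O(2^{lD})$ functions, $\|\sum_k|\psi_{lk}|\|_\infty=O(2^{lD/2})$, and a $1$-Lipschitz function has coefficients $O(2^{-l(1+D/2)})$. Call a density \emph{$s$-smooth} if its coefficients are $O(2^{-l(s+D/2)})$. With sufficiently regular wavelets, this includes all $s$-H\"older densities.

\begin{theorem}[Smooth densities]\label{smooth}
Let $s>0$ and $\omega(t)\to\infty$. There is a memoryless learner with no seed, whose outputs are bounded densities given by finite wavelet sums, with the following property. For every $s$-smooth density $f_0$ bounded away from zero and all $m_1,m_2\ge1$, the generators $\widehat f_t$ satisfy, almost surely,
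\[
\|\widehat f_t-f_0\|_\infty=O\!\left(\omega(t)\Big(\frac{\log t}t\Big)^{\frac s{2s+D}}\right),\qquad
W_1(\hP_t,\PP_0)=O\!\left(t^{-\min\{\frac12,\frac{s+1}{2s+D}\}}\log^2t\right).
\]
\end{theorem}

Apart from $\omega$, the first rate is the minimax sup-norm rate for clean data \citep[Chapter~6]{gine}. In particular $\widehat f_t/f_0\to1$ uniformly, so no individual sample reveals its origin.

\section{Why the Learner Must Be Modified}

One might hope to improve the rate for every learner that satisfies Assumption~\ref{a1}. This fails already on two letters.

\begin{proposition}[Two obstructions]\label{obs}
Let $\cQ$ consist of all distributions on $\{0,1\}$, and let $d$ be total variation.
\begin{enumerate}
\item[(a)] Let $\alpha<p\le1/2$. Suppose that on every corpus, of size $n$, the learner returns a distribution within $Mn^{-p}$ of the empirical distribution. Then for every $\PP_0$ of full support, $\liminf_t t^\alpha d(\hP_t,\PP_0)>0$ with positive probability.
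\item[(b)] For all $m_1,m_2\ge1$, there are a target $\PP_0$ and a memoryless learner satisfying Assumption~\ref{a1} with $p=1/2$ such that $d(\hP_t,\PP_0)=1$ for every $t$.
\end{enumerate}
\end{proposition}

Part (a) shows that the exponent of \citet{wnl} is sharp for a broad family of learners. It also explains why the ratchet needs large corrections, even though it uses them only finitely often. Part (b) concerns the reading of their hypothesis. Their proof applies the baseline rate to the accumulated corpus, which is not an i.i.d.\ sample, so it covers learners that keep their rate on such data. Theorem~\ref{main} needs only the i.i.d.\ guarantee.

\section{Discussion and Future Work}

We have shown that any fixed positive fraction of real data suffices for the baseline exponent, even when the learner sees only the pooled corpus. The phase transition at $\alpha=p$ depends on how the corpus is fitted.

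Several questions remain. First, our guarantees are asymptotic. They take effect at a random time that depends on $\PP_0,m_1,m_2$, the constants are large, and we prove no uniform bound in expectation. They also use the feedback from synthetic data, so they do not cover $m_2=0$.

Second, the generators in Theorem~\ref{main} need not belong to $\cQ$. We do not know whether the theorem holds for every convex class when they must, or whether a ratchet can always replace the encoded point masses.

Finally, we have not treated biased real data, vanishing real fractions, or synthetic data from several competing generators.

\appendix
\section*{\LARGE Appendix}

Appendix~A analyzes the ratchet. Appendices~B, C and D prove Theorem~\ref{main}, Theorem~\ref{smooth} and Proposition~\ref{obs}, respectively.

Throughout, $L:[1,\infty)\to[10^4,\infty)$ is nondecreasing, with $L(2n)/L(n)\to1$ and $L(n)=O(\log\log n)$. Given $\omega$, we let $L$ tend to infinity so slowly that $L(t)^4=O(\omega(t))$. For the second statement of Theorem~\ref{main}, we instead take $L\equiv10^4/\{a(1-a)\}$. In both cases, for all large arguments,
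\begin{equation}\label{Lbig}
L\ge\frac{10^4}{\alpha(1-\alpha)}.
\end{equation}
We write $n_j=32^j$ and $L_j=L(n_j)$. For $t$ in epoch $j$, we have $n_j\asymp t$ and $L_j=O(L(t))$.

\section{The Ratchet: Theoretical Details}

Consider an epoch consisting of the iterations $t_0\le t<t_1$. Call it \emph{quiet} if $\sum\gamma_t\ge1/2$ over each phase and, for all $t_0\le t<t'\le t_1$,
\begin{equation}\label{quiet}
|x_{t+1}-x_t|\le\eta,\qquad
\Big|\sum_{r=t}^{t'-1}\zeta_{r+1}\Big|\le\eta,\qquad
\Big|\sum_{r=t}^{t'-1}\sigma(x_r)\zeta_{r+1}\Big|\le\eta.
\end{equation}
The sum of $\gamma_t$ over a phase tends to $\log2$, so the first requirement holds in all late epochs. The next two lemmas are deterministic.

\begin{lemma}[One epoch]\label{epoch}
Suppose \eqref{rec} holds with $u_t=u(x_t)$ throughout a quiet epoch, and \eqref{Lbig} holds. Put $e=|x_{t_0}-\theta|$ and $e'=|x_{t_1}-\theta|$. Then
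\begin{equation}\label{contract}
e'\le\max\{e/100+3h,\ e-(1-\alpha)U/5\}.
\end{equation}
If $e\le20h$, then $e'\le3.2h$, and $|x_t+u_t-\theta|\le2V$ throughout the epoch.
\end{lemma}

\begin{proof}
\textbf{Step 1: Lanes stop motion away from the truth.} We claim that for $t_0\le t\le t'\le t_1$,
\begin{equation}\label{barrier}
\min\{x_t,\theta\}-2h\le x_{t'}\le\max\{x_t,\theta\}+2h.
\end{equation}
Let $c$ be the smallest grid point with $c\ge\max\{x_t,\theta\}$. On $[c,c+2\eta]$, both $u(x)$ and $\theta-x$ are nonpositive in every phase, and hence so is the drift $\mu$. From time $t$ on, any excursion into $[c,\infty)$ starts at most at $c+\eta$. By induction along the excursion and \eqref{quiet}, it never exceeds $c+2\eta$. This proves the upper bound, and the lower bound is symmetric.

\smallskip\noindent\textbf{Step 2: Gaps speed up motion toward the truth.} Suppose that during some phase $\mu_t\ge v_1>0$ always, and $\mu_t\ge v_2>0$ whenever $x_t$ is in a gap. We claim that over this phase $x$ increases by at least
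\begin{equation}\label{progress}
\min\{Lv_1/40,\ v_2/4\}-3h.
\end{equation}
Since the drift is positive, $x$ never falls more than $\eta$ below an earlier value in the phase. Let $T(\lambda)$ be the first time in the phase at which $x\ge\lambda$, or the terminal time of the phase if there is none. For $\lambda<\lambda'$, \eqref{quiet} gives
\[
\sum_{T(\lambda)\le t<T(\lambda')}\gamma_t\mu_t\le\lambda'-\lambda+2\eta.
\]
Let $c_0$ be the largest grid point such that $c_0-3\eta$ is at most the initial value of $x$, and put $c_i=c_0+ih$. Between $T(c_i-3\eta)$ and $T(c_i+5\eta)$, the sum of the $\gamma_t$ is at most $10\eta/v_1$. From $T(c_i+5\eta)$ until $T(c_{i+1}-3\eta)$ we have $c_i+4\eta\le x_t<c_{i+1}-3\eta$. This is inside a gap, so the corresponding sum is at most $h/v_2$.

Let $k$ be the largest index for which the level $c_k-3\eta$ is reached. Then
\[
(k+1)(10\eta/v_1+h/v_2)\ge1/2,\qquad\text{so}\qquad(k+1)h\ge\min\{Lv_1/40,v_2/4\}.
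\]
The increase of $x$ is at least $(k-1)h-\eta$, which proves \eqref{progress}.

\smallskip\noindent\textbf{Step 3: Contraction.} We bound $y_{t_1}$, where $y_t=\theta-x_t$. The bound on $-y_{t_1}$ follows in the same way from the downward phases. Put $\delta=e/100+h$. If $e\le(1-\alpha)V/5$, consider phase~4 and put $W=V$. Otherwise consider phase~2 and put $W=U$. In the latter case, \eqref{Lbig} gives $\alpha\delta\ge\alpha(1-\alpha)LK/500\ge2K$.

If $y_t\le\delta$ at some time in the chosen phase, including its terminal time, then \eqref{barrier} gives $y_{t_1}\le\delta+2h=e/100+3h$.

Otherwise Step~2 applies with $v_1=\alpha\delta/2$ and $v_2=(1-\alpha)W$, and $Lv_1/40\ge100\delta$. By \eqref{barrier}, $y\le e+2h$ at the start of the phase. At its end, therefore,
\[
0<y\le e+5h-\min\{100\delta,\ (1-\alpha)W/4\}.
\]
Since $100\delta>e+5h$, the minimum equals its second argument. Applying \eqref{barrier} again, and using $W\ge L^2h$, we obtain
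\[
y_{t_1}\le e+7h-(1-\alpha)W/4\le e-(1-\alpha)W/5.
\]
If phase~4 was chosen, the right side is nonpositive. If phase~2 was chosen, it is the second term of \eqref{contract}. This proves \eqref{contract}.

\smallskip\noindent\textbf{Step 4: The lock.} Let $e\le20h$. Then $e'\le3.2h$ by \eqref{contract}, and $|x_t-\theta|\le22h\le(1-\alpha)K/2$ throughout the epoch by \eqref{barrier}. Let $\rho_t=|x_t-c(x_t)|$. If $\rho_t>\eta$, then $x_t$ and $x_{t+1}$ lie on the same side of $c(x_t)$. If also $u_t=-K\sigma(x_t)$, it follows that
\begin{equation}\label{lock}
\rho_{t+1}\le|x_{t+1}-c(x_t)|=\rho_t+\sigma(x_t)(x_{t+1}-x_t)
\le\rho_t-\tfrac12(1-\alpha)K\gamma_t+\sigma(x_t)\zeta_{t+1}.
\end{equation}
If $\rho_t>\eta$ throughout phase~1, summing would give $0\le h/2-(1-\alpha)K/4+\eta$, which is false. Hence $\rho_t\le\eta$ at some time in phase~1.

From then until the end of phase~3, each excursion of $\rho$ above $\eta$ starts at most at $2\eta$. The correction in a lane is $-K\sigma$ in these phases. Induction with \eqref{lock} and \eqref{quiet} therefore keeps $\rho_t\le3\eta$. Thus $x_t$ is in a lane throughout phases~2 and~3. Consequently $|u_t|\le V$ in the whole epoch, and $|x_t+u_t-\theta|\le22h+V\le2V$.
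\end{proof}

\begin{lemma}[Capture]\label{capture}
Suppose the hypotheses of Lemma~\ref{epoch} hold in every epoch $j\ge j_0$. Suppose also that $h_j\le6h_{j+1}$, $jh_j\to0$ and $\inf_j jU_j>0$. Let $e_j$ be the error $|x-\theta|$ at the start of epoch $j$. Then $e_j\le20h_j$ for all large $j$. Once this inequality holds at some $j\ge j_0$, it holds at all later $j$.
\end{lemma}

\begin{proof}
The last assertion follows from $3.2h_j\le20h_{j+1}$. Choose $b>0$ with $(1-\alpha)U_j/5\ge b/j$, and consider $j$ so large that $3h_j\le b/(4j)$ from then on. While $e_j>b/j$, \eqref{contract} gives $e_{j+1}\le e_j-b/(2j)$. The harmonic series diverges, so eventually $e_j\le b/j$. At that point $e_{j+1}\le e_j/100+3h_j\le b/(j+1)$, so this condition persists. Hence $e_{j+1}/h_{j+1}\le0.06\,e_j/h_j+18$ for all large $j$, and $\limsup e_j/h_j\le18/0.94<20$.
\end{proof}

\section{Memoryless CRT: Theoretical Details and Proof}

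We prove Theorem~\ref{main} separately for finite and infinite $\cX$.

\subsection{Finite sample spaces}

In epoch $j\ge1$, use the ratchet with parameters
\[
L_j,\qquad\eta_j=L_j\sqrt{\log(j+1)/n_j},\qquad U_j=\max\{V_j,1/j\}.
\]
Let $S$ be the set of letters present in the corpus, $z_0$ its first element in a fixed order, and $x(z)$ the empirical frequency of $z$. Assign mass $x(z)+u(x(z))$ to each $z\in S\setminus\{z_0\}$, and the remaining mass to $z_0$. If some mass is negative, or if $j=0$, return the empirical distribution instead.

Generators are supported on $S$, so almost surely $S$ eventually equals the support of $\PP_0$. The strong law for the real samples gives $\liminf_t x_t(z)\ge\alpha\PP_0(z)$. Since $|u|\le U_j\to0$, the fallback is used only finitely often.

Fix a letter $z$ and take $\psi=\mathbf 1_{\{z\}}$. For large $j$, at most $32n_j$ samples arrive during epoch $j$. Reveal them one at a time. Each of the two sums in \eqref{quiet}, started at $t_0$, is then a martingale whose increments have conditional range of length at most $1/n_j$. By the maximal Azuma--Hoeffding inequality, it ever exceeds $\eta_j/2$ in absolute value with probability at most
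\[
2\exp(-n_j\eta_j^2/64)=2(j+1)^{-L_j^2/64}.
\]
Also $|x_{t+1}-x_t|\le m/n_j\le\eta_j$ for large $j$. By Borel--Cantelli, almost surely all late epochs are quiet for every letter. Lemmas~\ref{epoch} and~\ref{capture} now give
\[
\lambda_t:=\max_{z:\PP_0(z)>0}\frac{|\hP_t(z)-\PP_0(z)|}{\PP_0(z)}
=O\!\left(L(t)^4\sqrt{\frac{\log\log t}t}\right).
\]
For large $t$ we can write $\hP_t=(1-\lambda_t)\PP_0+\lambda_tR_t$ for some distribution $R_t$. Convexity yields $d(\hP_t,\PP_0)\le\lambda_t\max_zd(\delta_z,\PP_0)$. Since $p\le1/2$, this proves the theorem for finite $\cX$.\qed

\subsection{Infinite sample spaces}

\textbf{Step 1: Stages.} Put $\nu_1=1$ and $\nu_{j+1}=\nu_j\{1+1/L(\nu_j)\}$. Stage $j$ consists of the iterations with $\nu_j\le N_t<\nu_{j+1}$. For $j\ge2$, let
\[
r_j=\lceil144\log j\rceil,\qquad k_j=\Big\lfloor\frac{\nu_j-\nu_{j-1}}{8r_j}\Big\rfloor.
\]
Since $\log\nu_j\ge(j-1)/\{2L(\nu_j)\}$, we have $\log j=O(\log\log\nu_j)$, and $\nu_j$ grows faster than any power of $j$. Using \eqref{Lbig} for the second assertion,
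\begin{equation}\label{kj}
k_j^{-1}=O\!\left(\frac{L(\nu_j)\log\log\nu_j}{\nu_j}\right),\qquad
\limsup_j\frac{k_{j}}{k_{j-1}}\le1+\alpha.
\end{equation}

Fix $G_*\in\cQ$ and put $B_1\equiv G_*$. For $j\ge2$, define $B_j(\mathcal W)$ for a corpus $\mathcal W$ as follows. Shuffle $\mathcal W$ uniformly and apply $A$ separately to each of the first $r_j$ groups of $k_j$ points. Return the first output that is within $2Mk_j^{-p}$ of more than half of the outputs. If $k_j=0$, there are too few points, or no output qualifies, return $G_*$. By the triangle inequality, if more than half of the outputs are within $Mk_j^{-p}$ of some $Q$, then
\begin{equation}\label{median}
d(B_j(\mathcal W),Q)\le3Mk_j^{-p}.
\end{equation}
The seed supplies the randomness of each $B_j$, independently for different $j$. It also contains independent keys $\kappa_j$, uniform on $\{1,\dots,\lceil\nu_j^2\rceil\}$.

\smallskip\noindent\textbf{Step 2: The learner.} Fix a Borel linear order on $\cX$, and identify corpora with sorted tuples. They form a standard Borel space $\cX^*$ of the same cardinality as $\cX$. Standard Borel spaces of equal cardinality are Borel isomorphic, so there is a Borel isomorphism
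\[
\enc:\mathbb N^2\times\cX^*\times\cX^*\longrightarrow Z.
\]
A \emph{$j$-record} is a point $\enc(j,\kappa_j,C',C'')$, and $(C',C'')$ is its \emph{content}. If a corpus $\cD$ contains a $j$-record, take the least one and put $C_j=C''$ and $G_j=B_j(C''\setminus C')$, where the difference is one of multisets. Otherwise put $C_j=\emptyset$ and $G_j=G_*$. In stage $1$ the learner returns $G_*$. In stage $j\ge2$ it returns
\[
\Phi(\cD)=\begin{cases}
G_j,&\text{if $\cD$ contains a $j$-record},\\
(1-\nu_j^{-1/2})G_{j-1}+\nu_j^{-1/2}\delta_{\enc(j,\kappa_j,C_{j-1},\cD)},&\text{otherwise}.
\end{cases}
\]
This depends only on $\cD$ and the seed.

\smallskip\noindent\textbf{Step 3: Records are written and are not forged.} Attach an independent coin, with heads probability $\nu_j^{-1/2}$, to every draw from a generator of stage $j$. When $\Phi$ returns the mixture, heads selects the point mass. Otherwise the coin is ignored. Call samples drawn from these point masses \emph{genuine records}, and all other samples \emph{ordinary}.

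Let $\tau_j$ be the first iteration $t$ of stage $j$ at which a coin attached to $\hP_t$ shows heads or $N_t\ge(\nu_j+\nu_{j+1})/2$. It is defined for all large $j$ and depends only on the coins. For large $j$, the probability that no heads has appeared in stage $j$ by then is at most
\[
\exp\Big\{-\frac{(1-\alpha)\sqrt{\nu_j}}{3L(\nu_j)}\Big\},
\]
which is summable.

Let $F_j$ be the event that some ordinary sample in $\cD_{\tau_{j+1}}$ is a $j$-record. To bound its probability, consider a modified run in which the learner ignores ordinary samples when it looks for a $j$-record. The two runs can be coupled to agree until the first ordinary $j$-record appears.

In the modified run, the ordinary samples of $\cD_{\tau_{j+1}}$ are independent of $\kappa_j$. Indeed, each is drawn from $\PP_0$, from $G_*$, or from a distribution computed from the content of a record. Such a record is either an earlier ordinary sample or a genuine $i$-record with $i\le j$. The content of the latter was formed before any genuine $j$-record existed. So, by induction on time, none of these distributions depends on $\kappa_j$.

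A given point is a $j$-record for at most one value of $\kappa_j$. Hence $\Pr(F_j)\le\nu_{j+2}/\nu_j^2\le2/\nu_j$ for large $j$, which is summable.

By Borel--Cantelli, almost surely the following holds for all large $j$. The first $j$-record arrives in batch $\tau_j+1$ and has content $(\cD_{\tau_{j-1}},\cD_{\tau_j})$. Apart from identical copies, it is the only $j$-record through iteration $\tau_{j+1}$. It defines
\[
G_j=B_j(\mathcal W_j),\qquad\mathcal W_j=\cD_{\tau_j}\setminus\cD_{\tau_{j-1}}.
\]
All synthetic samples in $\mathcal W_j$, except those of its first batch, are drawn from $G_{j-1}$.

\smallskip\noindent\textbf{Step 4: One update.} Condition on the coins, the run through iteration $\tau_{j-1}$, and the seed apart from the randomness of $B_j$. This fixes $G=B_{j-1}(\mathcal W_{j-1})\in\cQ$ and the size $w=|\mathcal W_j|$. For large $j$ we have $w\ge(\nu_j-\nu_{j-1})/4\ge2r_jk_j$.

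Form an ideal window with the same $\alpha w$ real samples as $\mathcal W_j$ and with independent draws from $G$ in all synthetic positions. Couple the run to it by using these draws whenever a sample from $G$ is required. When the description in Step~3 holds, the two windows differ in at most $m_2$ positions, and the randomness of $B_j$ has not been used through iteration $\tau_j$. We may therefore shuffle both windows by the same independent uniform permutation.

In the shuffled ideal window, the real/synthetic labels are i.i.d.\ Bernoulli$(\alpha)$ conditioned to have sum $\alpha w$. The law of the first $n=r_jk_j\le w/2$ labels has density at most
\[
\frac{\max_i\Pr\{\mathrm{Bin}(w-n,\alpha)=i\}}{\Pr\{\mathrm{Bin}(w,\alpha)=\alpha w\}}\le\sqrt2+o(1)
\]
with respect to the unconditioned law, by the local central limit theorem. Thus, for large $j$, the law of the first $n$ points is at most $2Q^{\otimes n}$, where $Q=\alpha\PP_0+(1-\alpha)G\in\cQ$.

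By Assumption~\ref{a1} and Hoeffding's inequality, at least two thirds of the ideal groups give outputs within $Mk_j^{-p}$ of $Q$, except with probability $2e^{-r_j/72}\le2j^{-2}$. At most $m_2$ groups differ in the actual window, and $m_2<r_j/6$ eventually. By Borel--Cantelli, \eqref{median} holds with $\mathcal W=\mathcal W_j$ for all large $j$, almost surely.

\smallskip\noindent\textbf{Step 5: The rate.} By Assumption~\ref{a2}, for all large $j$,
\[
d(G_j,\PP_0)\le(1-\alpha)d(G_{j-1},\PP_0)+3Mk_j^{-p}.
\]
Since $(1-\alpha)(1+\alpha)^p<1$, \eqref{kj} implies $d(G_j,\PP_0)=O(k_j^{-p})$. For $t$ in stage $j$, convexity and Assumption~\ref{a3} give
\begin{align*}
d(\hP_t,\PP_0)&\le\max\{d(G_{j-1},\PP_0),d(G_j,\PP_0)\}+\nu_j^{-1/2}\sup_{z\in Z}d(\delta_z,\PP_0)\\
&=O\!\left(\Big(\frac{L(t)\log\log t}t\Big)^p\right).
\end{align*}
This completes the proof of Theorem~\ref{main}.\qed

\section{Smooth Densities: Theoretical Details and Proof}

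\textbf{Step 1: The learner.} In epoch $j\ge1$, let $J_j$ be the largest integer with $2^{J_j(2s+D)}\le n_j/j$. This sequence is nondecreasing. For each level $l\le J_j$, let $u_l$ be the ratchet with parameters
\[
L_j,\qquad\eta_j=L_j\sqrt{j/n_j},\qquad U_{jl}=\max\{V_j,\ j^{-1}2^{-l(s+D/2)}\}.
\]
With $x_{lk}$ the corpus average of $\psi_{lk}$, set
\[
\widetilde f=1+\sum_{l\le J_j}\sum_k\{x_{lk}+u_l(x_{lk})\}\psi_{lk}.
\]
This function integrates to one. Return it if $0\le\widetilde f\le L_j$. Otherwise, and in epoch $0$, return the uniform density.

\smallskip\noindent\textbf{Step 2: Concentration.} Let $\alpha_t\ge\alpha$ be the fraction of real points in $\cD_t$. Let $\bar g_t$ be the average of the earlier generator densities, and put $q_t=\alpha_tf_0+(1-\alpha_t)\bar g_t$. We claim that almost surely, for all large $j$, epoch $j$ is quiet for every coordinate with $l\le J_j$, and throughout it
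\begin{equation}\label{cum}
|x_{lk,t}-\langle q_t,\psi_{lk}\rangle|\le\eta_j\qquad(l\le J_j).
\end{equation}
We use the inequality of \citet{freedman}: a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, has maximum absolute value at least $y$ with probability at most $2\exp\{-y^2/(2v+2by/3)\}$.

The density $f_0$ is bounded, because its wavelet series converges uniformly. So for large $j$, every sample through epoch $j$ has conditional density at most $L_j$, and $\psi_{lk}$ has conditional variance at most $L_j$. Apply the inequality, one sample at a time, to the two sums in \eqref{quiet} and to $(N_t/n_j)(x_{lk,t}-\langle q_t,\psi_{lk}\rangle)$. In each case we may take
\[
v=32L_j/n_j,\qquad b=O(2^{J_jD/2}/n_j),\qquad y=\eta_j/2.
\]
Then $by=o(v)$, so each failure probability is at most $2e^{-jL_j/300}$ for large $j$. There are $O(32^j)$ coordinates, and the union bound is summable in $j$. Finally, $|x_{lk,t+1}-x_{lk,t}|=O(2^{J_jD/2}/n_j)=o(\eta_j)$. This proves the claim.

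\smallskip\noindent\textbf{Step 3: The fallback stops.} The density $\bar g_t$ takes values in $[0,L_j]$ and has no coefficients above level $J_j$. Moreover,
\[
\sum_{l\le J_j}2^{lD/2}(\eta_j+U_{jl})=O\big(L_j^4(j/n_j)^{s/(2s+D)}+1/j\big)\longrightarrow0.
\]
By \eqref{cum} and the uniform convergence of the series of $f_0$, it follows that $\|\widetilde f-q_t\|_\infty\to0$. For large $j$,
\[
\alpha\inf f_0\le q_t\le L_j-\alpha(L_j-\|f_0\|_\infty).
\]
Since $L_j\to\infty$, eventually $0\le\widetilde f\le L_j$. From some epoch $j_0$ on, Lemma~\ref{epoch} thus applies to every active coordinate.

\smallskip\noindent\textbf{Step 4: All coordinates are captured.} Write $\theta_{lk}=\langle f_0,\psi_{lk}\rangle$. Suppose level $l$ first becomes active in epoch $j$. At the start of that epoch, $\langle q_t,\psi_{lk}\rangle=\alpha_t\theta_{lk}$. Since $l>J_{j-1}$, we also have $|\theta_{lk}|=O(\sqrt{j/n_j})$. After increasing $j_0$, \eqref{cum} shows that every coordinate activated in an epoch $j>j_0$ starts with error at most $|\theta_{lk}|+\eta_j\le20h_j$. By Lemma~\ref{capture}, it keeps this property.

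Only finitely many coordinates are active by epoch $j_0$. The same lemma shows that each of them eventually has the property too. Hence, for all large $j$ and all $t$ in epoch $j$, Lemma~\ref{epoch} gives
\[
\max_{l\le J_j}\max_k|\langle\widehat f_t-f_0,\psi_{lk}\rangle|\le2V_j=2L_j^4\sqrt{j/n_j}.
\]
Summing over levels, and using Kantorovich duality for $W_1$,
\[
\|\widehat f_t-f_0\|_\infty=O\big(2^{J_jD/2}V_j+2^{-J_js}\big),\qquad
W_1(\hP_t,\PP_0)=O\Big(V_j\sum_{l\le J_j}2^{l(D/2-1)}+2^{-J_j(s+1)}\Big).
\]
Substituting $2^{J_j}\asymp(t/\log t)^{1/(2s+D)}$ proves Theorem~\ref{smooth}.\qed

\section{Obstructions: Theoretical Details and Proof}

\textbf{Part (a).} Apply \eqref{rec} with $\psi=\mathbf 1_{\{1\}}$, so that $|u_t|\le MN_t^{-p}$. Put
\[
\Pi_t=\prod_{r=1}^t(1-m_1/N_r)\asymp t^{-\alpha},\qquad Y_t=(x_t-\theta)/\Pi_t.
\]
Then $Y_{t+1}-Y_t=\{(1-\alpha)\gamma_tu_t+\zeta_{t+1}\}/\Pi_{t+1}$. The first term is $O(t^{\alpha-p-1})$, which is summable. The second is a martingale difference of size $O(t^{\alpha-1})$, which is square summable because $\alpha<1/2$. Hence $Y_t$ converges almost surely to some $Y_\infty$, and $x_t\to\theta$. By Chebyshev's inequality, there is a constant $C>0$ such that for every $T$, conditionally on the run through $T$, we have $|Y_\infty-Y_T|\le C$ with probability at least $1/2$.

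Choose $\theta'\in(0,1)$ different from $\theta$. Under the target $\theta'$ we have $x_t\to\theta'$. So for all large $T$, the event $|x_T-\theta|>|\theta-\theta'|/2$ has positive probability under $\theta'$. The laws of the run through $T$ under the two targets are equivalent, so this event also has positive probability under $\theta$. For large $T$ it implies $|Y_T|>2C$. Thus $Y_\infty\ne0$ with positive probability. Since $u_t=o(t^{-\alpha})$, part (a) follows.

\smallskip\noindent\textbf{Part (b).} Let the learner return $\delta_0$ if, for some integer $t\ge0$, the corpus has size $n=m_1+mt$ and contains exactly $m_2t$ zeros. Otherwise let it return the empirical distribution. Since $m_2t/n\to1-\alpha\in(0,1)$, Stirling's formula gives
\[
\sup_{0\le q\le1}\Pr\{\mathrm{Bin}(n,q)=m_2t\}=O(n^{-1/2}).
\]
The expected error on i.i.d.\ data is therefore $O(n^{-1/2})$ uniformly over $\cQ$, and Assumption~\ref{a1} follows from Markov's inequality. Under CRT with $\PP_0=\delta_1$, induction shows that $\cD_t$ contains exactly $m_2t$ zeros and $\hP_t=\delta_0$ for every $t$.\qed

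\end{document}
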